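# The Iteration Cost of Stability in Parallel Explicit MPC with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the number of iterations per sampling time that the parallel explicit model predictive controller of Jiang, Oravec, Houska, and Kvasnica needs in order to stabilize a constrained linear system on its whole feasible set. Their bound is logarithmic in a sensitivity constant $\Lambda$ of the control problem. We show that, with polyhedral state constraints, the worst-case number has the exact order $\Lambda\min\{\Lambda,1/\theta\}$. Here, $1-\theta^2$ is the slowest contraction factor below one over all pairs of active sets. This holds under their terminal conditions, for every prediction horizon, all sufficiently large $\Lambda$, and all sufficiently small $\theta$. The lower bound is attained by a nilpotent plant with four states, three inputs, and unbounded constraint sets, whose closed-loop state stays away from the origin forever. A second example, with horizon one, shows that damping the iteration does not restore a logarithmic bound.

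## 1 Introduction

Embedded implementations of model predictive control (MPC) must deliver an input within a fixed time. Explicit MPC [5] achieves this by storing the solution map of a parametric quadratic program (QP), which is affordable for small problems only. The alternative is to stop an iterative solver early. Sufficient conditions for closed-loop stability are then available for gradient methods [7] and for ADMM [8, 9].

Parallel explicit MPC [1] combines the two ideas. It performs $\bar m$ iterations of a variant of ALADIN [6], each consisting of stage-wise explicit maps and one linear solve. The stability theorem in [1] asks for $\bar m$ of order $\log\Lambda/\log(1/\kappa)$. Here, $\Lambda$ collects sensitivity constants of the control problem, and $\kappa$ is obtained by maximizing a contraction factor over active sets. The journal version [2] is restricted to input constraints, but the same contraction argument supports later schemes with state constraints [3, 4].

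However, contraction factors of active sets do not describe a splitting method completely. ADMM can pass through phases of constant steps [10], and Dykstra's method can stall for arbitrarily long [11, 12]. These results concern a single optimization problem. They do not tell whether a warm-started feedback loop can stall again at every sampling time, or how many iterations prevent this.

Therefore, this paper asks how many iterations stability requires. The main contribution is Theorem 2 in Section 4, which exhibits a plant that turns the error of one stall into the cause of the next. Together with the matching upper bound in Section 3, it gives the worst-case order

$$\Lambda\,\min\{\Lambda,\;(1-\kappa)^{-1/2}\}$$

for large $\Lambda$ and for $\kappa$ above an absolute threshold, uniformly in the horizon (Theorem 3). In this formula, $\kappa=1-\theta^2$ is the active-set factor of Definition 1. Thus, the logarithm must be replaced by a linear function if $\kappa$ is fixed, and by a quadratic function if nothing is known about $\kappa$. We are not aware of an earlier lower bound on the number of iterations that this controller needs for stability.

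Section 5 treats damped iterations and Section 6 concludes the paper. The longer proofs are in the appendix.

## 2 Linear-Quadratic MPC

We consider the problem from [1] without algebraic states,

$$J(x_0)=\min_{x,u}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+\|x_N\|_P^2\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k,\ \ u_k\in\mathbb U,\ \ x_{k+1}\in\mathbb X, \tag{1}$$

where $x_0\in\mathbb X$ and $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$.

**Assumption 1.** The sets $\mathbb X$ and $\mathbb U$ are closed convex polyhedra containing the origin, and $Q,R,P$ are positive definite. For every $x\in\mathbb X$ there is a $u\in\mathbb U$ with $Ax+Bu\in\mathbb X$ and $\ell(x,u)+\|Ax+Bu\|_P^2\le\|x\|_P^2$.

These are the terminal conditions of [1, Thm. 2]. They make (1) feasible on $\mathbb X$. By the usual shifting argument, the optimal successor state $x_1^\star$ satisfies

$$J(x_1^\star)\le J(x_0)-\|x_0\|_Q^2. \tag{2}$$

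## 3 Suboptimal real-time MPC

### 3.1 Preliminaries

Let $y=(u_0,x_1,u_1,\dots,u_{N-1},x_N)$ and $\Sigma=\operatorname{diag}(R,Q,R,\dots,R,P)$. Norms, projections, and orthogonality of such stacked vectors refer to $\langle y,y'\rangle=y^\top\Sigma y'$.

We write the dynamics as $\mathcal Ay=h(x_0)$, with block rows $x_{k+1}-Ax_k-Bu_k$. The solution set is $p+L$, where $L=\ker\mathcal A$ and $p\perp L$. Let $\Pi$ be the projection onto $L$, and set

$$\mathcal R=I-2\Pi,\qquad \omega(\lambda)=-\tfrac12\Sigma^{-1}\mathcal A^\top\lambda\in L^\perp .$$

The inequality constraints are collected in $\mathbb Y=\mathbb Y_0\times\dots\times\mathbb Y_N$, with

$$\mathbb Y_0=\{u\in\mathbb U: Ax_0+Bu\in\mathbb X\},\quad \mathbb Y_k=\{(x,u)\in\mathbb X\times\mathbb U: Ax+Bu\in\mathbb X\},\quad \mathbb Y_N=\mathbb X .$$

As in [1], each state constraint appears in two consecutive factors. An *optimal pair* $(y^\star,\lambda^\star)$ consists of the minimizer of (1) and a multiplier for which $y^\star$ minimizes $\|y\|^2+\lambda^{\star\top}\mathcal Ay$ over $\mathbb Y$.

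### 3.2 Algorithm

**Algorithm 1** (from [1]). Choose a guess $(y^1,\lambda^1)$ and a constant $\gamma>0$, and repeat the following steps.

1. Measure $x_0$. Multiply $(y^1,\lambda^1)$ by the largest factor in $[0,1]$ that achieves $\|y^1\|^2+\|\omega(\lambda^1)\|^2\le\gamma^2\|x_0\|_Q^2$.
2. For $m=1,\dots,\bar m$:
   - (a) Let $\xi^m$ minimize $\|\xi\|^2+(\lambda^m)^\top\mathcal A\xi+\|\xi-y^m\|^2$ over $\mathbb Y$.
   - (b) Let $y^{m+1}$ minimize $\|y-2\xi^m+y^m\|^2$ subject to $\mathcal Ay=h(x_0)$, with multiplier $\delta^m$. Set $\lambda^{m+1}=\lambda^m+\delta^m$.
3. Apply the component $u_0$ of $\xi^{\bar m}$.
4. Form the next guess from $(y^{\bar m},\lambda^{\bar m})$ by deleting $u_0,x_1,\lambda_0$ and appending zeros.

The definition of $\mathbb Y_0$ keeps the state in $\mathbb X$.

**Assumption 2.** The constants $\gamma,\sigma,\eta,\tau>0$ satisfy $B^\top QB\preceq\sigma R$. For every $x_0\in\mathbb X$, some optimal pair satisfies $\|y^\star\|^2+\|\omega(\lambda^\star)\|^2\le\gamma^2\|x_0\|_Q^2$, and

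$$J(x^+)-J(x_1^\star)\le\eta\,\|x_0\|_Q\|x^+-x_1^\star\|_Q+\tfrac\tau2\|x^+-x_1^\star\|_Q^2\qquad\text{for all }x^+\in Ax_0+B\mathbb Y_0. \tag{3}$$

The sensitivity constant of the problem is $\gamma\sqrt\sigma\,(\eta+\sqrt\tau)$. Throughout, $\Lambda$ denotes an upper bound on it.

**Remark 1.** Inequality (12) in [1] bounds the absolute value of the left side of (3) and has no factor $\|x_0\|_Q$. The last step of the stability proof there needs this factor. The plant in Section 4 satisfies both versions with the same constants.

### 3.3 Convergence properties of Algorithm 1

Put $\omega^m=\omega(\lambda^m)$, $s^m=(y^m+\omega^m)/2$, and $v^m=s^m-\xi^m$. Step 2(a) projects $s^m$ onto $\mathbb Y$. Step 2(b) gives $y^{m+1}=p+\Pi(2\xi^m-y^m)$ and $\omega(\delta^m)=y^{m+1}-2\xi^m+y^m$. Since $\Pi\omega^m=0$, we obtain

$$\xi^m=\operatorname{proj}_{\mathbb Y}(s^m),\qquad y^{m+1}=p-2\Pi v^m,\qquad \omega^{m+1}=y^{m+1}+2v^m,\qquad s^{m+1}=p+\mathcal Rv^m . \tag{4}$$

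This is a Peaceman–Rachford iteration.

The inequalities that describe $\mathbb X$ and $\mathbb U$ induce inequalities for $\mathbb Y$ whose normals do not depend on $x_0$. Let $\mathcal N_I$ be the span of the normals with indices in $I$.

**Definition 1.** A number $\theta\in(0,1]$ is an *angle bound* if, for all index sets $I,I'$, the spaces $V=\mathcal N_I$ and $V'=\mathcal R\mathcal N_{I'}$ satisfy

$$\operatorname{dist}(n,V)\ge\theta\,\operatorname{dist}(n,V\cap V')\qquad\text{for all } n\in V'.$$

The associated *active-set factor* is $\kappa=1-\theta^2$.

An angle bound exists because there are finitely many pairs $(I,I')$. If $I'$ and $I$ are active in consecutive iterations, the linear part of $v^m\mapsto v^{m+1}$ is $\operatorname{proj}_{\mathcal N_I}\mathcal R\operatorname{proj}_{\mathcal N_{I'}}$. Definition 1 says that each squared singular value of this map either equals one or is at most $\kappa$. Angles of this kind also govern the asymptotic rate of Dykstra's method [13].

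**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\theta$ be an angle bound. For every $x_0\in\mathbb X$, every guess, and every $m\ge3$,*

$$\|\xi^m-y^\star\|\le\gamma\|x_0\|_Q\,\min\Big\{\frac{2}{\sqrt{m-1}},\ \frac{3}{\theta(m-2)}\Big\}.$$

The proof is given in Appendix A.

### 3.4 Asymptotic stability of Algorithm 1

**Corollary 1.** *Under the assumptions of Theorem 1, let $\bar m\ge2+\min\{16\Lambda^2,6\Lambda/\theta\}$. Then the closed-loop state is exponentially stable on $\mathbb X$, uniformly in the initial guess.*

**Proof.** Theorem 1 and the definition of $\sigma$ give $(\eta+\sqrt\tau)\|x^+-x_1^\star\|_Q\le\frac12\|x_0\|_Q$. Hence, the right side of (3) is at most $\frac12\|x_0\|_Q^2$, and (2) yields $J(x^+)\le J(x_0)-\frac12\|x_0\|_Q^2$. The claim follows from $\|x\|_Q^2\le J(x)\le(1+\gamma^2)\|x\|_Q^2$. ∎

## 4 A plant that attains the bound

Let $\mathbf 1=(1,1)^\top$, $d=(1,-1)^\top$, and $b=(2,1)^\top$. Choose parameters

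$$0<\phi\le\tfrac1{10},\qquad G\ge20/\phi,\qquad\varepsilon=\phi/G. \tag{5}$$

The plant has state $x=(z,r,w)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and input $u=(t,a)\in\mathbb R\times\mathbb R^2$. It is given by

$$\begin{gathered} z^+=Gt,\qquad r^+=Gt,\qquad w^+=a+z\mathbf 1,\\ \mathbb X=\{x:\ -b\le w+\varepsilon r d\le b\},\qquad\mathbb U=\mathbb R^3,\qquad Q=I,\quad R=I,\quad P=\operatorname{diag}(3,1,1,1).\end{gathered} \tag{6}$$

Notice that $A^2=0$ and that the origin is an interior point of $\mathbb X$.

**Proposition 1.** *For every $N\ge1$, problem (5)–(6) satisfies Assumptions 1 and 2 with $\gamma=5$, $\sigma=2G^2$, $\eta=38$, and $\tau=24$, so that one may take $\Lambda=305\,G$. Moreover, $c_1\phi$ is an angle bound, where $c_1>0$ is an absolute constant.*

Appendix B verifies these constants. The following theorem, proven in Appendix C, is the main result.

**Theorem 2.** *Apply Algorithm 1 to (5)–(6), with any horizon $N\ge1$, any $\gamma>0$, the zero initial guess, and*

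$$20\le\bar m\le\frac{G}{60\,\phi}.$$

*If the initial state in $\mathbb X$ satisfies $|z|\ge4\bar m$, then $|z|\ge4\bar m$ at every sampling time.*

The mechanism is as follows. A large $z$ creates large multipliers for both copies of each state constraint. In every second iteration, the two copies sit on opposite faces of $\mathbb X$, and their multipliers shrink only by the distance between these faces. The two constraints have different widths, so their multipliers shrink at different speeds. This mismatch drives the input $t$ to a size of order $\min\{\phi\bar m,1/\phi\}$. The plant multiplies $t$ by $G$ and thereby restores a large $z$.

To state the consequence, let $m_N(\Lambda,\theta)$ be the least integer with the following property. For every $\bar m\ge m_N(\Lambda,\theta)$ and every initial guess, Algorithm 1 is asymptotically stable on $\mathbb X$ for all problems with horizon $N$ that satisfy Assumptions 1 and 2, have sensitivity constant at most $\Lambda$, and admit the angle bound $\theta$.

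**Theorem 3.** *There are absolute constants $c_0,\theta_0,\Lambda_0>0$ such that, for all $N\ge1$, $\Lambda\ge\Lambda_0$, and $0<\theta\le\theta_0$,*

$$c_0\,\Lambda\min\{\Lambda,1/\theta\}\ \le\ m_N(\Lambda,\theta)\ \le\ 3+16\,\Lambda\min\{\Lambda,1/\theta\}.$$

**Proof.** The upper bound follows from Corollary 1. For the lower bound, let $\Lambda_0=61000$ and $\theta_0=c_1/10$. Choose $G=\Lambda/305$ and $\phi=\max\{20/G,\theta/c_1\}$. Then (5) holds, $G/(60\phi)\ge20$, and Proposition 1 places the plant in the class under consideration. Theorem 2 gives

$$m_N(\Lambda,\theta)\ge\frac G{60\phi}=\min\Big\{\frac{G^2}{1200},\frac{c_1G}{60\,\theta}\Big\}.\qquad∎$$

**Remark 2.** The condition in [1, Thm. 2] reads

$$\bar m>2\,\frac{\log\big(\eta\sqrt\sigma\gamma(1+\sqrt\kappa)+\tfrac12\tau\sigma\gamma^2(1+\sqrt\kappa)^2\big)}{\log(1/\kappa)}. \tag{7}$$

Take $\phi=1/10$ and let $\kappa$ be the active-set factor from Proposition 1. The right side of (7) is then $O(\log G)$, although every $\bar m$ between $20$ and $G/6$ fails. Thus, (7) is not sufficient with this $\kappa$, nor with any $\kappa<1$ that depends only on $\theta$ and $N$. If the singular values equal to one are retained instead, then $\kappa=1$ and (7) is void.

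The contraction proof in [1, App. A] compares the iterates with the solution of a problem in which all active constraints are imposed as equalities. That problem is infeasible when two copies of a constraint sit on opposite faces.

## 5 Damped iterations

One may suspect that the full step in Algorithm 1 is responsible for the loss of the logarithm. We therefore replace the result $(y^{m+1},\lambda^{m+1})$ of Step 2(b) by

$$(1-\nu)(y^m,\lambda^m)+\nu(y^{m+1},\lambda^{m+1}),\qquad\nu\in(0,1].$$

Then $s^{m+1}=(1-\nu)s^m+\nu(p+\mathcal Rv^m)$. The choice $\nu=\frac12$ is the Douglas–Rachford iteration that underlies ADMM.

For $G\ge2$, consider the plant with scalar states $(z,w)$ and scalar inputs $(a,t)$ given by

$$\begin{gathered}z^+=G(t-a-2z),\qquad w^+=a+z,\qquad\mathbb X=\{|w|\le1\},\qquad\mathbb U=\mathbb R^2,\\ Q=I,\qquad R=\operatorname{diag}(1,\varrho),\qquad P=\operatorname{diag}(5,1),\qquad\frac1\varrho=\frac12-\frac1{5G^2}.\end{gathered} \tag{8}$$

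**Proposition 2.** *Let $N=1$. Problem (8) satisfies Assumptions 1 and 2 with $\Lambda=O(G)$ and has an angle bound that does not depend on $G$. Suppose that $2+2\nu^{-1}\ln G\le\bar m\le G/16$ and that the initial guess is zero. Then the set $\{x\in\mathbb X: G/2\le|z|\le2G\}$ is invariant under the damped controller.*

The proof is given in Appendix D. For each fixed damping factor, the worst-case number of iterations therefore remains at least linear in $\Lambda$.

## 6 Conclusions

Theorem 3 determines, up to an absolute factor, how many iterations parallel explicit MPC needs for stability on its whole feasible set when $\Lambda$ is large and $\theta$ is small. The worst case occurs with four states and at every horizon. Hence, no analysis of Algorithm 1 in terms of $\Lambda$, $\theta$, and $N$ can improve the order of Corollary 1 in this range.

The lower bounds use state constraints, unbounded polyhedra, and the stage sets of [1]. They make no claim about the input-constrained setting of [2] or about the modified stage sets of [4].

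## A Proof of Theorem 1

The first part of the proof rewrites (4) as an alternating minimization, for which sublinear rates are known [14]. We derive the estimates we need with the technique of monotone summable sequences used in [15]. The second part brings in the angle bound.

### A.1 Estimates that do not depend on the active sets

Take the optimal pair from Assumption 2, and set $v^\star=(\omega(\lambda^\star)-y^\star)/2$ and $s^\star=y^\star+v^\star$. Then $v^\star$ is normal to $\mathbb Y$ at $y^\star$. Since $2\Pi v^\star=p-y^\star$, we have $s^\star=p+\mathcal Rv^\star$. Step 1 and Assumption 2 give

$$D:=\|s^1-s^\star\|\le\sqrt2\,\gamma\|x_0\|_Q .$$

Define $g_0=\mathcal R(s^1-s^\star)$ and, for $m\ge1$,

$$g_m=\mathcal R^m(v^m-v^\star),\qquad e_m=\mathcal R^m(\xi^m-y^\star),\qquad H_m(g)=\sup_{y\in\mathbb Y}\langle v^\star+\mathcal R^mg,\ y-y^\star\rangle .$$

The map $\mathcal R$ is a self-adjoint isometry with $\mathcal R^2=I$. Hence, (4) gives $e_m=g_{m-1}-g_m$. The functions $H_m$ are convex and nonnegative, with $H_m(0)=0$ and $H_{m+2}=H_m$. Because $v^m$ is normal to $\mathbb Y$ at $\xi^m$, we have $e_m\in\partial H_m(g_m)$, that is,

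$$g_m=\arg\min_g\ 2H_m(g)+\|g-g_{m-1}\|^2. \tag{9}$$

In particular, $\langle e_m,g_m\rangle\ge H_m(g_m)$, and so

$$\|g_{m-1}\|^2-\|g_m\|^2\ge\|e_m\|^2+2H_m(g_m).$$

For $m\ge2$, set

$$\Psi_m=\|e_m\|^2+2H_m(g_m)+2H_{m-1}(g_{m-1}),\qquad\rho_m=\|g_{m+1}-g_{m-1}\|.$$

Summing the previous inequality gives $\sum_{m\ge2}\Psi_m\le2D^2$. Next, compare the minimizer $g_{m+1}$ in (9) with the point $g_{m-1}$. Strong convexity gives $\Psi_{m+1}+\rho_m^2\le\Psi_m$. Consequently,

$$(m-1)\Psi_m\le2D^2\qquad\text{and}\qquad\sum_{j\ge2}(j-1)\rho_j^2\le\sum_{j\ge2}\Psi_j\le2D^2 .$$

Finally, $\rho_{m+1}\le\rho_m$, because $g_{m+2}$ and $g_m$ are the images of $g_{m+1}$ and $g_{m-1}$ under the same nonexpansive proximal map. We conclude that

$$\|\xi^m-y^\star\|^2\le\frac{2D^2}{m-1},\qquad\rho_m\le\frac{2D}{m-1}\qquad(m\ge2). \tag{10}$$

The first inequality is the first bound of the theorem.

### A.2 The estimate that uses the angle bound

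Let $\mathbb Y'=p-\mathcal R(\mathbb Y-p)$ be the mirror image of $\mathbb Y$ in $p+L$. Fix $m\ge2$ and put

$$\zeta=(\xi^{m+1}-p)+\mathcal R(\xi^m-p).$$

Since $\mathcal R(y^\star-p)=p-y^\star$, we have $\|\zeta\|=\|e_{m+1}+e_m\|=\rho_m$.

For $t\in[0,1]$, the polyhedron $\mathbb Y\cap(\mathbb Y'+t\zeta)$ contains $(1-t)y^\star+t\xi^{m+1}$. Let $\xi(t)$ be the projection of $p$ onto it. By (4),

$$p-\xi^{m+1}=v^{m+1}+(-\mathcal Rv^m).$$

The two summands are normal at $\xi^{m+1}$ to $\mathbb Y$ and to $\mathbb Y'+\zeta$, respectively. Thus, $\xi(1)=\xi^{m+1}$. In the same way, $p-y^\star=v^\star-\mathcal Rv^\star$ gives $\xi(0)=y^\star$.

The minimizer of a strictly convex QP is a continuous, piecewise affine function of its feasible right-hand side [5]. Hence, $[0,1]$ splits into finitely many intervals in whose interiors $\xi$ is affine and the active sets $I$ of $\mathbb Y$ and $I'$ of $\mathbb Y'+t\zeta$ are constant. With $V$ and $V'$ as in Definition 1, the optimality conditions on such an interval imply

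$$\dot\xi\in V+V',\qquad\dot\xi\perp V,\qquad\dot\xi-\zeta\perp V'.$$

Choose $n\in V'$ with $n\perp V\cap V'$ and $\dot\xi-n\in V$. Then $\|\dot\xi\|=\operatorname{dist}(n,V)\ge\theta\|n\|$, and

$$\|\dot\xi\|^2=\langle\dot\xi,n\rangle=\langle\zeta,n\rangle\le\rho_m\|\dot\xi\|/\theta .$$

Integration gives $\|\xi^{m+1}-y^\star\|\le\rho_m/\theta$. The second bound of the theorem now follows from (10) and $2\sqrt2\le3$. ∎

## B Proof of Proposition 1

For the plant (6), the set $\mathbb Y$ is described by the componentwise inequalities

$$|a_k+z_k\mathbf 1+\phi t_kd|\le b,\qquad|w_{k+1}+\varepsilon r_{k+1}d|\le b,\qquad k=0,\dots,N-1, \tag{11}$$

in which $z_0$ is data. Let $K(\alpha,\beta)$ be the combination of their normals with coefficients $\alpha_k,\beta_k\in\mathbb R^2$. Its entries are

$$a_k=\alpha_k,\quad t_k=\phi\,d^\top\alpha_k,\quad w_{k+1}=\beta_k,\quad r_{k+1}=\varepsilon\,d^\top\beta_k,\quad z_k=\mathbf 1^\top\alpha_k\ \ (1\le k<N),\quad z_N=0 .$$

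In particular, $\|K\|\le2$. We will also use that every vector with $a_k=w_{k+1}$ for all $k$, and with no other nonzero entries, belongs to $L$. We call these *test vectors*.

### B.1 The sensitivity constant

The input $t=0$, $a=-z\mathbf 1$ gives $x^+=0$ and $\ell(x,u)=\|x\|_P^2$. Thus, Assumption 1 holds and $\|y^\star\|^2\le2z_0^2$. Moreover, $B^\top QB=\operatorname{diag}(2G^2,1,1)$, which gives $\sigma$.

On $p+L$, the two families of constraints in (11) coincide. We may therefore choose an optimal pair with $\omega(\lambda^\star)=y^\star+2K(0,\beta)$. Orthogonality to the test vectors gives $2\beta_k=-(a_k^\star+w_{k+1}^\star)$. Hence, $\|2K(0,\beta)\|\le2\|y^\star\|$, and

$$\|y^\star\|^2+\|\omega(\lambda^\star)\|^2\le10\|y^\star\|^2\le20z_0^2 .$$

This justifies $\gamma=5$.

Next, $J(x)=r^2+\|w\|^2+j(z)$ on $\mathbb X$, where $j$ is convex and even with $0\le j(z)\le3z^2$. For $z\ne0$, its subgradients have modulus at most $j(2z)/|z|\le12|z|$. It follows that

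$$|J(x')-J(x)|\le12\|x\|\,\|x'-x\|+12\|x'-x\|^2\qquad(x,x'\in\mathbb X).$$

Since $\|x_1^\star\|\le\sqrt2\|x_0\|$, inequality (3) holds with $\eta=38$ and $\tau=24$.

For the version in Remark 1, set $f=w_1^\star+\varepsilon r_1^\star d$, so that $\|f\|^2\le5$. Compare the optimum with the feasible plan that has $w_1=f$, $a_0=f-z_0\mathbf 1$, and all other entries zero. Since $\mathbf 1^\top w_1^\star=\mathbf 1^\top f$, the terms containing $z_0$ cancel, and we obtain $2(r_1^\star)^2+2\|w_1^\star\|^2\le2\|f\|^2$. Thus, $\|x_1^\star\|^2\le10$, and $12\sqrt{10}\le38$.

### B.2 The angle bound

In this subsection, all constants in $O(\cdot)$ are absolute, and sequences indexed by $k$ are measured in the Euclidean norm.

Let $\mu_0$ be the coefficient vector with $\alpha_0=\beta_0=\mathbf 1$ and all other entries zero. Then $K\mu_0\in L$, while $K(\alpha,-\alpha)\perp L$ for all $\alpha$. Therefore, $\mathcal RK\mu'=K\mu$ for all $(\mu',\mu)$ in the subspace

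$$E=\big\{\big((\alpha,-\alpha)+\chi\mu_0,\ (\alpha,-\alpha)-\chi\mu_0\big):\ \alpha\in\mathbb R^{2N},\ \chi\in\mathbb R\big\}.$$

We claim that arbitrary coefficient vectors satisfy

$$\operatorname{dist}\big((\mu',\mu),E\big)=O(\rho/\phi),\qquad\text{where }\rho=\|\mathcal RK\mu'-K\mu\|. \tag{12}$$

With $\mu^\pm=(\mu'\pm\mu)/2$, we have the orthogonal decomposition

$$\mathcal RK\mu'-K\mu=-2\Pi K\mu^++2(I-\Pi)K\mu^- .$$

Thus, $\|\Pi K\mu^+\|\le\rho/2$. Pairing with the test vectors shows that $\mu^+$ is within $O(\rho)$ of a vector of the form $(\alpha,-\alpha)$.

Similarly, $K\mu^-$ is within $\rho/2$ of $L$. Consider the linear maps that send $y$ to the sequences $w_{k+1}-a_k-z_k\mathbf 1$ (with $z_0:=0$), $t_k-r_{k+1}/G$, and $z_k-r_k$ (for $1\le k<N$). They vanish on $L$ and have norm at most $2$. Writing $\mu^-=(\alpha,\beta)$, each of the following three sequences therefore has norm at most $\rho$:

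$$\beta_k-\alpha_k-[k\ge1](\mathbf 1^\top\alpha_k)\mathbf 1,\qquad\phi\,(d^\top\alpha_k-G^{-2}d^\top\beta_k),\qquad\mathbf 1^\top\alpha_k-\varepsilon\,d^\top\beta_{k-1}\ \ (k\ge1).$$

The first gives $d^\top\beta_k-d^\top\alpha_k=O(\rho)$. With the second, the sequences $d^\top\alpha_k$ and $d^\top\beta_k$ are $O(\rho/\phi)$. By the third, so is $(\mathbf 1^\top\alpha_k)_{k\ge1}$. Using the first once more, we find $\mu^-=\chi\mu_0+O(\rho/\phi)$ with $\chi=\mathbf 1^\top\alpha_0/2$. This proves (12).

Now fix $I,I'$ and a vector $n=\mathcal RK\mu'\in V'$. Let $K\mu$ be the point of $V$ nearest to $n$, so that $\rho=\operatorname{dist}(n,V)$. The pair $(\mu',\mu)$ lies in a coordinate subspace $S$ determined by $I'$ and $I$.

Both $E$ and $S$ are orthogonal sums, over $k$, of subspaces of $\mathbb R^8$. These summands come from a finite list that does not depend on $N$, $G$, or $\phi$. Hence, $\operatorname{dist}(\cdot,E\cap S)\le C\operatorname{dist}(\cdot,E)$ on $S$ for an absolute constant $C$.

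By (12), there is thus a pair $(\hat\mu',\hat\mu)\in E\cap S$ with $\|\mu'-\hat\mu'\|=O(\rho/\phi)$. The vector $\mathcal RK\hat\mu'=K\hat\mu$ lies in $V\cap V'$ and is within $O(\rho/\phi)$ of $n$, as required. ∎

## C Proof of Theorem 2

It suffices to prove that the conditions

$$|z_0|\ge4\bar m,\qquad\|s^1\|\le\tfrac12 \tag{13}$$

are passed on from one sampling time to the next. The rescaling in Step 1 cannot increase $\|s^1\|$. By symmetry, we may assume $z_0>0$. We put $c=z_0/2\ge2\bar m$ and note that $\varepsilon\bar m\le1/60$.

### C.1 Reduction to four multipliers

We first run (4) with only the constraints for $k=0$ in (11). Subsection C.3 shows that the resulting iterates satisfy the remaining constraints, so that they are the iterates of Algorithm 1.

The vector $p$ has the entries $(a_0,w_1)=(-c\mathbf 1,c\mathbf 1)$ and is zero otherwise. The variables $(a_0,w_1)$ are not coupled to any others by the dynamics, and $\mathcal R$ acts on them as $(a,w)\mapsto(-w,-a)$.

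Let $e_t$ and $e_r$ be the unit vectors of $t_0$ and $r_1$, and let $q=\Pi e_r$. Then $\|q\|\le1$. Since $e_r-Ge_t\perp L$,

$$\Pi e_t=q/G,\qquad\langle q,e_r\rangle=\|q\|^2,\qquad\langle q,e_t\rangle=\|q\|^2/G .$$

Let $\alpha^m,\beta^m\in\mathbb R^2$ be the coefficients of the normals in $v^m$, and abbreviate $A_m=d^\top\alpha^m$ and $B_m=d^\top\beta^m$. Writing the entries $(a_0,w_1)$ as a pair, we have

$$\begin{aligned}v^m&=(\alpha^m,\beta^m)+\phi A_me_t+\varepsilon B_me_r,\\ s^{m+1}&=(-c\mathbf 1-\beta^m,\ c\mathbf 1-\alpha^m)+\phi A_me_t+\varepsilon B_me_r-2\varepsilon(A_m+B_m)q .\end{aligned} \tag{14}$$

Let $\psi(\alpha)=2|\alpha_1|+|\alpha_2|$ be the support function of the box $[-b,b]$. Evaluating the constraints at $\xi^m=s^m-v^m$ gives, for $m\ge2$, the optimality conditions

$$\begin{aligned}c\mathbf 1-\beta^{m-1}-\alpha^m+\phi^2dd^\top(\alpha^{m-1}-\alpha^m)+\pi_1^m&\in\partial\psi(\alpha^m),\\ c\mathbf 1-\alpha^{m-1}-\beta^m+\pi_2^m&\in\partial\psi(\beta^m),\end{aligned} \tag{15}$$

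with the perturbations

$$\pi_1^m=-2\varepsilon^2\|q\|^2(A_{m-1}+B_{m-1})d,\qquad\pi_2^m=\pi_1^m+\varepsilon^2(B_{m-1}-B_m)d .$$

### C.2 An explicit solution of the unperturbed recursion

**Lemma 1.** *For $\pi_1^m=\pi_2^m=0$, the recursion (15) has a solution $(\bar\alpha^m,\bar\beta^m)$, $1\le m\le\bar m$, with $\bar\alpha^1=2c\mathbf 1-b$ and $\bar\beta^1=0$. It satisfies $|d^\top\bar\alpha^m|,|d^\top\bar\beta^m|\le4m$ and, for $m\ge2$,*

$$|d^\top(\bar\alpha^{m-1}-\bar\alpha^m)|\ge\frac{m-2}{1+3\phi^2m}.$$

**Proof.** Define $T_2=0$ and, for $m\ge3$,

$$(1+2\phi^2)\,T_m=\begin{cases}T_{m-1}+2\phi,&m\text{ odd},\\ T_{m-1}+\phi^2T_{m-2},&m\text{ even}.\end{cases} \tag{16}$$

Induction gives $0\le\phi T_m\le1$. For odd $m$, set

$$\bar\alpha^m=2c\mathbf 1-mb+\phi(T_3+T_5+\dots+T_m)\,d,\qquad\bar\beta^m=\phi(T_2+T_4+\dots+T_{m-1})\,(1,0)^\top,$$

where empty sums are zero. For even $m$, set

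$$\bar\alpha^m=c\mathbf 1-b-\bar\beta^{m-1}-\phi T_md,\qquad\bar\beta^m=c\mathbf 1+b-\bar\alpha^{m-1}.$$

Every entry of $(\bar\alpha^m,\bar\beta^m)$ is within $2m$ of the corresponding entry of $(2c\mathbf 1,0)$ for odd $m$, and of $(c\mathbf 1,-c\mathbf 1)$ for even $m$. This gives the bounds $4m$. Since $c\ge2\bar m$, it also gives $\bar\alpha^m\ge0$ for all $m$ and $\bar\beta^m\le0$ for even $m$.

We claim that

$$\phi\,d^\top(\bar\alpha^{m-1}-\bar\alpha^m)=(-1)^{m+1}T_m. \tag{17}$$

Both sides vanish for $m=2$. For $m\ge3$, the definitions and (16) give

$$\phi\,d^\top(\bar\alpha^{m-2}-\bar\alpha^m)=\begin{cases}2\phi-2\phi^2T_m=T_m-T_{m-1},&m\text{ odd},\\ 2\phi^2T_m-\phi^2T_{m-2}=T_{m-1}-T_m,&m\text{ even},\end{cases}$$

so (17) follows by induction.

By (17), the left side of the first inclusion in (15) equals $b$, which belongs to $\partial\psi(\bar\alpha^m)$. The left side of the second inclusion equals $-b$ for even $m$ and $(2,\,1-\phi T_{m-1})^\top$ for odd $m$. In both cases it belongs to $\partial\psi(\bar\beta^m)$. Thus, (15) holds.

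It remains to bound $T_m$ from below. Write $(1+2\phi^2)^2=1+\chi$, so that $\chi\le5\phi^2$. By (16), both $T_{2j+1}$ and $T_{2j+2}$ are at least $(T_{2j}+2\phi)/(1+\chi)$. By induction and Bernoulli's inequality, both are at least

$$2\phi\sum_{i=1}^j(1+\chi)^{-i}=2\phi\,\frac{1-(1+\chi)^{-j}}{\chi}\ge\frac{2\phi j}{1+j\chi}.$$

For $m\in\{2j+1,2j+2\}$, we have $m-2\le2j\le m$. Together with (17), this proves the last assertion. ∎

### C.3 The actual iterates

Let $\Delta_m\ge0$ be defined by

$$\Delta_m^2=\|\alpha^m-\bar\alpha^m\|^2+\phi^2\big(d^\top(\alpha^m-\bar\alpha^m)\big)^2+\|\beta^m-\bar\beta^m\|^2 .$$

We show that $\Delta_m\le1$ for all $m\le\bar m$.

*The first iteration.* By (13), $s^1$ satisfies the constraint on $(w_1,r_1)$, so $\beta^1=0$. Let $s_a$ and $s_t$ be the entries $a_0$ and $t_0$ of $s^1$. Then

$$2c\mathbf 1-(I+\phi^2dd^\top)\alpha^1+s_a+\phi s_td\in\partial\psi(\alpha^1).$$

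The vector $\bar\alpha^1$ satisfies the same inclusion with $s_a+\phi s_td$ replaced by $-\phi^2d$. Monotonicity of $\partial\psi$ gives

$$\Delta_1\le\|s_a+\phi s_td+\phi^2d\|\le0.6 .$$

*The later iterations.* Subtract the unperturbed inclusions from (15) and pair the result with $(\alpha^m-\bar\alpha^m,\beta^m-\bar\beta^m)$. Monotonicity and the Cauchy–Schwarz inequality give

$$\Delta_m\le\Delta_{m-1}+\|\pi_1^m\|+\|\pi_2^m\| .$$

Suppose that $\Delta_{m-1}\le1$. Lemma 1 gives $|A_{m-1}|,|B_{m-1}|\le4m$ and $|B_m|\le4m+\sqrt2\Delta_m$. Hence,

$$\|\pi_1^m\|+\|\pi_2^m\|\le57\varepsilon^2m+2\varepsilon^2\Delta_m .$$

This first implies $\Delta_m\le2$, and then $\Delta_m\le\Delta_{m-1}+60\varepsilon^2m$. By induction, $\Delta_m\le0.6+60\varepsilon^2\bar m^2\le1$. In particular,

$$|A_m|,\ |B_m|\le5\bar m\qquad(m\le\bar m). \tag{18}$$

*The omitted constraints.* The constraints (11) with $k\ge1$ do not involve $a_0$, $t_0$, or $w_1$. Their normals have norm at most $2$ and their bounds are at least $1$. For $m\ge2$, equations (14) and (18) show that the remaining entries of $\xi^m$ have total norm at most $30\varepsilon\bar m\le\frac12$. For $m=1$, these entries equal those of $s^1$. Thus, all omitted constraints hold, and the iterates considered so far are those of Algorithm 1.

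### C.4 The next sampling time

By (14), the applied input has the component

$$t_0=\phi(A_{\bar m-1}-A_{\bar m})-2\varepsilon(A_{\bar m-1}+B_{\bar m-1})\|q\|^2/G .$$

We use Lemma 1, $\Delta_m\le1$, and (18), followed by $G\phi\ge20$, $\bar m\ge20$, and $\phi\le1/10$. This gives

$$|z^+|\ \ge\ G\phi\Big(\frac{\bar m-2}{1+3\phi^2\bar m}-2\sqrt2\Big)-\frac13\ \ge\ G\phi\Big(\frac{\bar m-2}{1+3\phi^2\bar m}-3\Big)\ \ge\ \frac{G\phi\,\bar m}{2+6\phi^2\bar m}.$$

Both $2$ and $6\phi^2\bar m$ are at most $G\phi/10$. Therefore, $|z^+|\ge5\bar m$.

It remains to bound the next guess. By (4) and (14), both $y^{\bar m}$ and $\omega^{\bar m}$ agree with $-2\varepsilon(A_{\bar m-1}+B_{\bar m-1})q$ on the blocks $(u_1,x_2,\dots,x_N)$. These parts have norm at most $20\varepsilon\bar m\le\frac13$.

Step 4 moves these blocks of $y$ forward and appends zeros. This does not increase their norm, since $Q\preceq P$. The shift of $\lambda$ shifts $\mathcal A^\top\lambda$ in the same way. Since $\|\omega(\lambda)\|=\frac12\|\mathcal A^\top\lambda\|_{\Sigma^{-1}}$ and $P\preceq3Q$, the corresponding norm grows by a factor of at most $\sqrt3$. Hence, the next guess satisfies

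$$\|s^1\|\le(1+\sqrt3)/6<\tfrac12 .$$

This re-establishes (13). ∎

## D Proof of Proposition 2

*Coordinates.* Write $z$ for the measured value of the first state, and set $r=t_0-z_1/G$. The direction $(t_0,z_1)=(1,G)$ belongs to $L$ and is orthogonal to all constraint normals. For $N=1$, Step 4 always returns the zero guess. Hence, the vectors $s^m$ and $\xi^m$, as well as $y^\star$, have no component in this direction.

On its orthogonal complement, $z_1=-2r/(5G)$ and $\|y\|^2=a_0^2+w_1^2+2r^2$. There we use the coordinates $(a_0+z,\ w_1,\ r-z)$. In these coordinates, the dynamics is the line spanned by $(1,1,1)$, and

$$\mathbb Y=[-1,1]^2\times\mathbb R,\qquad s^1=(z,0,-z),\qquad p=-\tfrac z4(1,1,1),\qquad\Pi(\alpha,\beta,0)=\tfrac{\alpha+\beta}4(1,1,1).$$

*Constants.* This geometry does not depend on $G$, so neither does the angle bound. The input $(a,t)=(-z,z)$ verifies Assumption 1, because $\varrho\le3$. It also gives $\|y^\star\|^2\le4z^2$.

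As in Subsection B.1, choose a multiplier that uses only the constraint on $w_1$. Orthogonality of $\omega(\lambda^\star)$ to $(1,1,1)$ gives $\|\omega(\lambda^\star)\|\le3\|y^\star\|$, so $\gamma^2=40$ is admissible. Moreover, $J(x)=w^2+j(z)$ with $j$ convex and even and $0\le j(z)\le5z^2$. Thus, the argument of Subsection B.1 gives absolute constants $\eta$ and $\tau$. Finally, $\sigma=3G^2$ is admissible, and so $\Lambda=O(G)$.

*Iterates.* By symmetry, let $G/2\le z\le2G$. The assumed range of $\bar m$ forces $G\ge32$ and $\nu G\ge16$. We claim that, for $2\le m\le\bar m$,

$$s_1^m+s_2^m=-\tfrac z2+\tfrac{3z}2(1-\nu)^{m-1},\qquad s_1^m-s_2^m=z-\nu(2m-3).$$

For $m=2$, this follows from $v^1=(z-1,0,0)$. If the two identities hold for some $m\le G/16$, then

$$s_1^m\ge z/4-m\ge1,\qquad s_2^m\le-\nu(3z/4-m)\le-1 .$$

Thus, $v^m=(s_1^m-1,\ s_2^m+1,\ 0)$, and the damped update gives the identities for $m+1$.

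The third coordinate satisfies $|s_3^2|\le z$ and, for $m\ge2$,

$$s_3^{m+1}=(1-\nu)s_3^m-\tfrac{3\nu z}4(1-\nu)^{m-1}.$$

Hence,

$$|s_3^{\bar m}|\le\bar mz(1-\nu)^{\bar m-2}\le\tfrac18G^2e^{-\nu(\bar m-2)}\le\tfrac18 .$$

The next state is $z^+=G(s_3^{\bar m}-1)-2r/(5G)$, where $r=z+s_3^{\bar m}$. Therefore,

$$\tfrac78G-1\le|z^+|\le\tfrac98G+1,$$

and $|z^+|$ lies in $[G/2,2G]$. ∎
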